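\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\bx}{\bm x}
\newcommand{\bX}{\bm X}
\newcommand{\bs}{\bm s}
\newcommand{\bu}{\bm u}
\newcommand{\bw}{\bm w}
\newcommand{\bmu}{\bm\mu}
\newcommand{\sstar}{\hat{\bm s}^*}
\newcommand{\eps}{\varepsilon}

\title{Exact Recovery from Mislabelled Data via Double Regularisation:\\ A Sharp Threshold and a Way Past It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DRFit trains a classifier on mislabelled data by combining entropy-penalised observation weights with a ridge penalty. The main theorem of Zetterqvist, J\"ornsten and Jonasson states that, for logistic regression on two symmetric Gaussian classes, the weights alone can be tuned to return exactly the clean parameters. We show that this is false as stated and give its sharp form. Let $\eps$ be the Bayes error and $q$ the mislabelling probability. Exact recovery holds for all $q<1/2$ when $\eps\ge\Phi(-2)$. As $\eps\to0$ it has a sharp threshold at $q\sim(8e^2/\pi^3)\,\eps\,(\log\log(1/\eps))^3$. Above the threshold the estimate jumps over its target. For fixed $q$ it jumps from a quarter of the clean parameter to an arbitrarily large multiple of it. We then prove that the threshold disappears when both penalties are used on standardised covariates. Recovery is then exact at every separation and every noise level. Moreover, Gaussian classes can be replaced by general mirror-image classes, and the noise may depend on the class and, symmetrically, on the covariates.
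\end{abstract}

\noindent\textbf{Keywords:} Mislabelled data, Logistic regression, Observation weights, DRFit, Generalised cross-entropy, Phase transition.

\section{Introduction}

When some training labels are wrong, logistic regression becomes too cautious. Its decision boundary may survive, but its coefficients shrink and the fitted class probabilities are biased, however large the sample. The most one can ask of a robust method is that it returns the parameters that clean data would have given.

One way of achieving this is to build the noise rates into the loss, as in the unbiased correction of \citet{natarajan}. Another line of work uses symmetric losses such as the sigmoid loss. Their risk minimisers are unaffected by uniform noise \citep{ghosh} and, if the classes are weighted equally, by class-dependent noise \citep{menon,charoen}. Such losses protect the decision boundary, but on their own they do not estimate class probabilities \citep{olmin}.

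Between the logarithmic loss and the sigmoid loss lies a one-parameter family, known as $L_q$-likelihood \citep{ferrari}, generalised cross-entropy \citep{zhang} or $\alpha$-loss \citep{sypherd}. The last of these papers studies its calibration and its optimisation landscape. \citet{hung} use the same family, with a rescaled parameter, to reduce the bias caused by mislabelling. It is natural to hope that some member of the family cancels that bias completely.

The strongest statement of this kind that we know of is due to \citet{zjj}. Their method, DRFit, gives every observation a weight, and penalises the weights by their entropy and the parameters by a ridge term. Eliminating the weights leaves a class-wise tilted risk in the sense of \citet{li}, which for symmetric classes reduces to the family above. Their Theorem~5 concerns two symmetric Gaussian classes, uniform noise and no ridge term. It says that the estimate traces out a half-line as the entropy penalty varies, and that this half-line contains the clean estimate. They leave open whether the best achievable error can be bounded for other distributions. We are not aware of any later correction or extension of the theorem.

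In this paper we first determine when the theorem is true. It holds in full if the classes overlap enough (Proposition~\ref{prop:overlap}), and it fails for an explicit range of parameters (Proposition~\ref{prop:counter}). For well separated classes we locate the gap in the supposed half-line (Theorem~\ref{thm:gap}) and find the critical noise level, including its constant (Theorem~\ref{thm:threshold}). Up to an iterated logarithm, the weights can cancel label noise only if it is rarer than the errors of the Bayes classifier. We also show that there is no non-trivial distribution-free bound in the open problem (Proposition~\ref{prop:ratio}).

We then prove an exact recovery theorem for DRFit with both penalties active (Theorem~\ref{thm:mirror}). It covers every distribution in the original statement, including those for which that statement fails. It also needs neither Gaussian covariates, nor a correctly specified logistic model, nor equal or constant noise rates.

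\section{Methods}\label{sec:methods}

The observations are independent copies of $(\bX,y)$, where $\bX\in\RR^r$ and $y\in\{0,1\}$ is a corrupted version of a true label $y^*$. Put $\sigma(t)=1/(1+e^{-t})$. The logistic model gives label $1$ the probability $\sigma(2f_\theta(\bx))$, where $f_\theta(\bx)=\bs^T\bx$, or $f_\theta(\bx)=s_0+\bs^T\bx$ if there is an intercept. Let $\mathcal L_i(\theta)$ be the logarithmic loss of observation $i$ and let $C_k$ be the set of observations labelled $k$. DRFit minimises
\[
\sum_{i=1}^n\big[\omega_i\mathcal L_i(\theta)+\alpha(\omega_i\log\omega_i-\omega_i)\big]+\frac{n\lambda}{2}\|\theta\|^2
\quad\text{subject to}\quad\sum_{i\in C_k}\omega_i=\rho_k|C_k|.
\]
Within each class the optimal weights are proportional to $e^{-\mathcal L_i/\alpha}$ \citep[Proposition~1]{zjj}. As in that paper, we study the resulting objective in the limit $n\to\infty$. With $b=1/\alpha$ and $p_k=\Pro(y=k)$ it is
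\begin{equation}\label{eq:drfit}
\mathcal D(\theta)=-\frac1b\sum_{k=0}^1\rho_kp_k\log A_k(\theta)+\frac\lambda2\|\theta\|^2,
\qquad A_k(\theta)=\E\big[\sigma\big(2(2k-1)f_\theta(\bX)\big)^b\,\big|\,y=k\big].
\end{equation}

Let $\bX_k^*$ have the law of $\bX$ given $y^*=k$. In the \emph{symmetric setting} the true classes are equally likely, $\bX_0^*=_d-\bX_1^*$, each label is flipped independently with probability $q=1-p\in(0,1/2)$, there is no intercept, and $\lambda=0$. Then $A_0=A_1$, so minimising \eqref{eq:drfit} means minimising
\[
R_b(\bs)=\E\big[p\,\ell_b(2\bs^T\bX_1^*)+q\,\ell_b(-2\bs^T\bX_1^*)\big],\qquad \ell_b(t)=\frac{1-\sigma(t)^b}{b}.
\]
The limiting case $\ell_0=-\log\sigma$ is ordinary logistic regression. We write $\hat\bs(b)$ for a minimiser of $R_b$, and $\sstar$ for the limit of ordinary logistic regression on the true labels. We say that the weights are \emph{exact} if $\sstar$ is the unique minimiser of $R_b$ for some $b\ge0$. We say that they \emph{miss} if $\sstar$ does not minimise $R_b$ for any $b\ge0$.

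The \emph{Gaussian setting} is the symmetric setting with $\bX_1^*\sim N(\bmu,\Sigma)$, where $\bmu\ne0$ and $\Sigma$ is positive definite. By Bayes' formula the logistic model is then correct for the true labels, with $\sstar=\Sigma^{-1}\bmu$. Theorem~5 of \citet{zjj} asserts that in this setting $\{\hat\bs(b):0\le b<1\}$ is always a half-line containing $\sstar$. We put
\[
D=\bmu^T\Sigma^{-1}\bmu,\qquad \eps=\Phi(-\sqrt D),\qquad \eta=\frac{e^{-D/2}}{\sqrt{2\pi D}},\qquad \nu=\log\frac pq,
\]
where $\Phi$ is the standard normal distribution function. Thus $\eps$ is the clean Bayes error, and $\eta\sim\eps$ as $D\to\infty$.

\section{Choice of weight regularisation strength}

In this section we reduce the Gaussian problem to one dimension and show that only one value of $b$ can possibly give $\sstar$. For an integrable real random variable $V$ that is not almost surely zero, let
\[
F_b(\beta)=\E[p\,\ell_b(\beta V)+q\,\ell_b(-\beta V)].
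\]
Then $F_b'(\beta)=-\E[V\psi_b(\beta V)]$, where
\begin{equation}\label{eq:psi}
\psi_b(t)=p\,\sigma(t)^b\sigma(-t)-q\,\sigma(-t)^b\sigma(t)=K(t)\,(pe^{-at}-qe^{at}),
\end{equation}
with $a=(1-b)/2$ and $K(t)=(2\cosh(t/2))^{-1-b}$. For $b<1$, the function $\psi_b$ is positive to the left of $t_0=\nu/(1-b)$ and negative to the right of it. Our first observation is an instance of the monotonicity principle of \citet{topkis}.

\begin{proposition}\label{prop:monotone}
For $\beta>0$ and $0\le\beta_1<\beta_2$, both $2^bF_b'(\beta)$ and $2^b(F_b(\beta_2)-F_b(\beta_1))$ are strictly decreasing in $b\ge0$. If $b<b'$, every positive minimiser of $F_b$ is smaller than every positive minimiser of $F_{b'}$.
\end{proposition}

\begin{proof}
We have $2^b\psi_b(t)=p(2\sigma(t))^b\sigma(-t)-q(2\sigma(-t))^b\sigma(t)$. This is strictly increasing in $b$ for $t>0$ and strictly decreasing for $t<0$. The claim on $F_b'$ follows, and integration gives the claim on differences. The latter excludes minimisers in the reverse order, and the former excludes a common minimiser.
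\end{proof}

From here until the end of Corollary~\ref{cor:all} we work in the Gaussian setting and take $V=(\sstar)^T\bX_1^*$. Then $F_b(\beta)=R_b(\beta\sstar/2)$, so \emph{the clean parameter corresponds to $\beta=2$}. The variable $V$ is $N(D,D)$, with density $\eta e^{v-v^2/2D}$. Pairing $v$ with $-v$ and using \eqref{eq:psi} gives
\begin{equation}\label{eq:folded}
-F_b'(\beta)=2\eta\int_0^\infty vK(\beta v)\big[p\sinh((1-a\beta)v)-q\sinh((1+a\beta)v)\big]e^{-v^2/2D}\,dv.
\end{equation}
The bracket can also be written as
\begin{equation}\label{eq:bracket}
\cosh(v)\cosh(a\beta v)\big[(p-q)\tanh v-\tanh(a\beta v)\big].
\end{equation}
For $0\le b\le1$ define
\[
J_b(x)=\int_0^\infty\frac{v\sinh(xv)}{(2\cosh v)^{1+b}}\,e^{-v^2/2D}\,dv,\qquad \Omega(b)=\frac{J_b(b)}{J_b(2-b)}.
\]

\begin{proposition}\label{prop:reduction}
\begin{itemize}
\item[(i)] For $0\le b<1$, the risk $R_b$ has a minimiser, and every minimiser equals $\beta\sstar/2$ with $0<\beta<1/a$. These values of $\beta$ tend to infinity as $b\uparrow1$.
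\item[(ii)] The map $\Omega$ is an increasing homeomorphism of $[0,1]$. The only $b\ge0$ with $F_b'(2)=0$ is $b^*=\Omega^{-1}(q/p)\in(0,1)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:bracket}, $F_b'(\beta)<0$ for $\beta\le0$ and $F_b'(\beta)>0$ for $\beta\ge1/a$. Since $R_0(\bs)\ge2q\,\E|\bs^T\bX_1^*|$, the function $R_0$ has a minimiser. Let $b>0$, and suppose $\|\bs\|\to\infty$ with $\bs/\|\bs\|\to\bu$. Then
\[
bR_b(\bs)\to q+(p-q)\Pro(\bu^T\bX_1^*<0)\ge q+(p-q)\eps=bF_b(\infty)>bF_b(1/a),
\]
so again a minimiser exists.

Its direction is found by the argument of \citet{zjj}. At a stationary point, $\E[\bX_1^*\psi_b(W)]=0$ with $W=2\bs^T\bX_1^*$, and $\bs\ne0$ because $\psi_b(0)>0$. Thus $\E[W\psi_b(W)]=0$, and so $t_0\E[\psi_b(W)]=\E[(t_0-W)\psi_b(W)]>0$. Gaussian integration by parts gives
\[
0=\bmu\,\E[\psi_b(W)]+2\Sigma\bs\,\E[\psi_b'(W)].
\]
Hence $\bs=\beta\sstar/2$ for some $\beta$, and the signs of $F_b'$ force $0<\beta<1/a$. Finally, $F_1'<0$ on $[0,\infty)$ by \eqref{eq:bracket}. By continuity, $F_b'<0$ on any given bounded interval of $[0,\infty)$ once $b$ is close to $1$.

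(ii) By \eqref{eq:folded}, $-F_b'(2)=2\eta\,(pJ_b(b)-qJ_b(2-b))$. The function $\Omega$ is continuous, fixes $0$ and $1$, and maps $(0,1)$ into itself. For each $q$, Proposition~\ref{prop:monotone} allows at most one $b\ge0$ with $F_b'(2)=0$. Hence $\Omega$ is injective, and both claims follow.
\end{proof}

So $\sstar$ is always stationary along its own direction for one value of $b$. The question is whether it is the minimiser. To decide this we separate the contributions of the correct and the flipped labels. For $b>0$ and $\beta\ge0$ put
\[
P_b(\beta)=\E[\ell_b(\beta V)],\qquad Q_b(\beta)=\E[\sigma(-\beta V)^b],\qquad \xi=\frac q{pb},\qquad G_b=P_b-\xi Q_b.
\]
Since $F_b=pG_b+q/b$, the functions $F_b$ and $G_b$ have the same minimisers.

Let $I(x)=x-x^2/2$ for $0\le x\le1$ and $I(x)=1/2$ for $1\le x\le\infty$. With $\mathrm B$ the beta function, let
\[
H_b(\beta)=\mathrm B(b+1/\beta,\,1-1/\beta)\quad(1<\beta\le\infty),\qquad H_b(\beta)=\infty\quad(0\le\beta\le1).
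\]
In particular $H_0(\beta)=\pi/\sin(\pi/\beta)$ for $\beta>1$.

\begin{lemma}\label{lem:estimates}
Let $0<b\le1$, $y>0$ and $\beta\ge0$.
\begin{itemize}
\item[(a)] $Q_1\le P_b\le Q_1/b$. If $\beta\le1$, then $P_b(\beta)\le e^{-DI(\beta)}$.
\item[(b)] $Q_b$ is decreasing, and $2^{-y}\eps\le Q_y(\beta)\le e^{-DI(y\beta)}$. If $y\beta\le1$, then
\[
Q_y(\beta)\ge2^{-y}\,\Phi\big((1-y\beta)\sqrt D\big)\,e^{-DI(y\beta)}.
\]
\item[(c)] $P_b\le\eta H_0$. If $D\to\infty$, $b\to b_\infty\in[0,1]$ and $\beta_D\to\beta\in[0,\infty]$, then $\liminf P_b(\beta_D)/\eta\ge H_{b_\infty}(\beta)$. If also $1<\beta<\infty$, then $P_b(\beta_D)/\eta\to H_{b_\infty}(\beta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Completing the square shows that, for $0\le x\le1$ and $g$ of polynomial growth,
\begin{equation}\label{eq:tilt}
\E[e^{-xV}g(V)]=e^{-DI(x)}\,\E[g(V-xD)].
\end{equation}
Part (a) follows from this and the inequalities $\sigma(-t)\le\ell_b(t)\le\sigma(-t)/b$ and $\ell_b(t)\le\ell_0(t)\le e^{-t}$.

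For (b), as in \eqref{eq:folded}, $-Q_b'(\beta)=2b\eta\int_0^\infty vK(\beta v)\sinh((1+a\beta)v)e^{-v^2/2D}dv>0$. The upper bound follows from $\sigma(-\beta v)^y\le\min(1,e^{-y\beta v})\le e^{-\min(y\beta,1)v}$. For the lower bounds, integrate $\sigma(-\beta v)^y\ge2^{-y}\min(1,e^{-y\beta v})$ over $v<0$ and over $v>0$ respectively.

For (c), we have $P_b(\beta)/\eta=\int\ell_b(\beta v)e^{v-v^2/2D}dv$. For $1<\beta<\infty$, integration by parts and the substitution $z=\sigma(\beta v)$ give
\[
\int_\RR\ell_b(\beta v)e^v\,dv=\int_0^1z^{b-1+1/\beta}(1-z)^{-1/\beta}\,dz=H_b(\beta).
\]
The integral on the left is infinite for $\beta\le1$ and equals $1/b=H_b(\infty)$ for $\beta=\infty$. Now use $0\le\ell_b\le\ell_0$, Fatou's lemma and dominated convergence.
\end{proof}

\section{Theoretical results}

We begin with overlapping classes and then let the separation grow. The ridge penalty is brought back at the end.

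\subsection*{Overlapping classes}

\begin{proposition}\label{prop:overlap}
Let $D\le4$ and $0<q<1/2$. For each $b\in[0,1)$, $F_b$ has exactly one stationary point. Consequently $\{\hat\bs(b):0\le b<1\}$ is a half-line and the weights are exact.
\end{proposition}

\begin{proof}
For $\beta>0$, substitute $t=\beta v$ in \eqref{eq:folded}. Write $m=p-q$, $S=\tanh(at)$ and $Z=m\tanh v-S$, where now $v=t/\beta$. Then
\[
N(\beta):=-\frac{\beta^2F_b'(\beta)}{2\eta}=\int_0^\infty wZ\,dt,\qquad w=tK(t)\cosh(at)\cosh(v)\,e^{-v^2/2D}>0.
\]
It suffices to show that $N'(\beta)<0$ whenever $N(\beta)=0$. At such a point, differentiation under the integral gives, for any constant $k$,
\begin{equation}\label{eq:Nprime}
-\beta N'(\beta)=\int_0^\infty w\Big[v(m-S\tanh v)+\Big(k-\frac{v^2}D\Big)Z\Big]dt.
\end{equation}
Also $a\beta<1$ there. Since $x/\sinh x$ decreases, logarithmic differentiation shows that $\tanh(a\beta v)/\tanh v$ is strictly increasing in $v$. As $\int wZ\,dt=0$, there is therefore a $v_1>0$ with $Z>0$ for $v<v_1$ and $Z<0$ for $v>v_1$.

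Put $h_1(v)=v^2/D-v\coth v$ and $h_2(v)=v^2/D-v\tanh v$. The identities
\[
m-S\tanh v=Z\coth v+\frac{S}{\sinh v\cosh v}=Z\tanh v+\frac m{\cosh^2v}
\]
show that the bracket in \eqref{eq:Nprime} exceeds both $Z(k-h_1)$ and $Z(k-h_2)$. From $v\coth v=1+2\sum_{j\ge1}v^2/(v^2+j^2\pi^2)$ we see that $h_1$ is a convex function of $v^2$, with $h_1(0)=-1$. Moreover $h_2\ge h_1$ and, since $D\le4$, $h_2(v)\ge v^2/4-v\ge-1$.

Take $k=\max(-1,h_1(v_1))$. By convexity, $h_1(v)\le k$ for $v<v_1$, and $k\le\max(-1,h_1(v))\le h_2(v)$ for $v>v_1$. So the bracket is positive and $N'(\beta)<0$.

The stationary point is unique and locally bounded in $b$, hence continuous in $b$. The remaining claims follow from Propositions~\ref{prop:monotone} and~\ref{prop:reduction}.
\end{proof}

\subsection*{Separated classes}

Some restriction on $D$ is necessary, as the following explicit example shows.

\begin{proposition}\label{prop:counter}
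For every $D$ we have $\Omega(3/4)>1/5$. If $D\ge36$ and $1/10\le q\le1/6$, the weights miss.
\end{proposition}

\begin{proof}
We must show that $5J_{3/4}(3/4)-J_{3/4}(5/4)>0$. The function $5\sinh(3v/4)-\sinh(5v/4)$ changes sign once on $(0,\infty)$, from positive to negative, and $e^{-v^2/2D}$ is decreasing. It is therefore enough to prove the inequality with the factor $e^{-v^2/2D}$ removed. The substitution $z=\sigma(2v)$ gives
\[
\int_0^\infty\cosh(xv)(2\cosh v)^{-7/4}dv=\tfrac14\,\mathrm B\big(\tfrac78+\tfrac x2,\tfrac78-\tfrac x2\big).
\]
Differentiate in $x$ at $x=3/4$ and at $x=5/4$. Let $\Psi$ be the digamma function and $d=\Psi(1/2)-\Psi(1/4)=\pi/2+\log2$. The ratio of the two derivatives is
\[
\frac{\mathrm B(\frac54,\frac12)\,(\Psi(\frac54)-\Psi(\frac12))}{\mathrm B(\frac32,\frac14)\,(\Psi(\frac32)-\Psi(\frac14))}=\frac{4-d}{2(2+d)}.
\]
This exceeds $1/5$, since $d<2.27<16/7$.

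For $q\le1/6$ we thus have $b^*<3/4$. Take $b=3/4$. Then $q\ge1/10$ gives $\xi\ge4/27$, and $D\ge36$ gives $2^{-3/4}\Phi(\sqrt D/2)>0.59$. By Lemma~\ref{lem:estimates},
\begin{align*}
G_b(2)-G_b(2/3)&\ge\xi\big(Q_b(2/3)-Q_b(2)\big)-P_b(2/3)\\
&\ge\tfrac4{27}\big(0.59e^{-3D/8}-e^{-D/2}\big)-e^{-4D/9}\\
&\ge e^{-4D/9}\big[\tfrac4{27}(0.59e^{5/2}-e^{-2})-1\big]>0,
\end{align*}
because $0.59e^{5/2}-e^{-2}>7$. By Proposition~\ref{prop:monotone}, also $F_{b^*}(2)>F_{b^*}(2/3)$.
\end{proof}

\noindent\textbf{Remark.} In the normalisation of \citet{zjj}, where $\bmu$ is the vector of ones, one may take $q=0.15$ and either $r=1$ with variance $1/36$, or $r=36$ with identity covariance. This contradicts their Theorem~5 and the uniqueness result behind it, their Proposition~4. The proof of the latter needs the sign of an integral $\int r(b,s,x)\,xf_1(x)\,dx$, in their notation, and supplies the sign of $r(b,s,x)+r(b,s,-x)$. Because the factor $x$ is odd, it is the difference of these two terms that is needed.

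\medskip

Next we find the part of the half-line that is skipped. Let $\mathcal C$ be the set of $c$ such that $c\sstar$ minimises $R_b$ for some $b\in[0,1)$. Put
\[
c_-=\sup\big(\mathcal C\cap[0,1]\big),\qquad c_+=\inf\big(\mathcal C\cap[1,\infty)\big),\qquad
\mathcal E=\frac{\inf_b\|\hat\bs(b)-\sstar\|}{\|\hat\bs(0)-\sstar\|},
\]
where the infimum in $\mathcal E$ runs over all minimisers. The open problem of \citet{zjj} asks for general bounds on $\mathcal E$.

\begin{theorem}\label{thm:gap}
Let $D\to\infty$, and let $q=q_D\in(0,1/2)$ satisfy $\log q/\log\eps\to\kappa\in[0,1)$. Then
\[
c_-\to\frac{1+\kappa}4,\qquad c_+\to\frac{1+\kappa}{2\kappa}.
\]
If $\kappa=0$, and in particular if $q$ is fixed, then $c_-\to1/4$, $c_+\to\infty$ and $\mathcal E\to3/4$.
\end{theorem}

\begin{proof}
The hypothesis says that $\nu/D\to\kappa/2$. Consider $b=1-\nu/(\tau_DD)$ with $\tau_D\to\tau\in(\kappa/2,\infty)$. Then $b\to b_\infty=1-\kappa/(2\tau)\in(0,1]$.

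Let $T(\beta)$ be the average of $\beta(1-y\beta)_+$ over $y\in[b_\infty,1]$, read as the value at $y=1$ if $b_\infty=1$, and let $T(\infty)=0$. The function $T$ is continuous on $[0,\infty]$. On $[0,1]$ it equals $\beta-(1+b_\infty)\beta^2/2$. On $[1,\infty]$ it equals $(1/2-I(b_\infty\beta))/(1-b_\infty)$, or $0$ if $b_\infty=1$, and so it is non-increasing there. Hence $T$ has a unique maximum, at $1/(1+b_\infty)<1$, of height $\tau/(4\tau-\kappa)$. This height is above, equal to or below $\tau$ according as $\tau$ is below, equal to or above
\[
\tau_c=(1+\kappa)/4.
\]

\emph{Step 1.} We claim that, uniformly in $\beta\ge0$,
\begin{equation}\label{eq:Y}
Y_D(\beta):=\frac1\nu\log\frac{\xi Q_b(\beta)}{P_b(\beta)}\longrightarrow\frac{T(\beta)}\tau-1.
\end{equation}
By compactness it suffices to check this along sequences $\beta_D\to\beta\in[0,\infty]$. The functions $\Lambda_D(y)=D^{-1}\log Q_y(\beta_D)$ are convex in $y>0$. By Lemma~\ref{lem:estimates}(b) they converge to the differentiable function $-I(y\beta)$. When differentiable convex functions converge pointwise on an open interval to a differentiable limit, their derivatives converge locally uniformly \citep[Theorem~25.7]{rockafellar}. Therefore
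\[
\log\frac{Q_b(\beta_D)}{Q_1(\beta_D)}=-D\int_b^1\Lambda_D'(y)\,dy=\frac\nu{\tau_D}\big(T(\beta)+o(1)\big).
\]
Now $\xi Q_b/P_b=e^{-\nu}Q_b/(bP_b)$, while $bQ_1\le bP_b\le Q_1$ and $|\log b|=O(\nu/D)$. This proves \eqref{eq:Y}.

Below we also use that, by concavity, $(1-e^{-\nu x})/(1-e^{-\nu})$ lies between $x$ and $1$ for every $x>0$.

\emph{Step 2.} Let $\tau<\tau_c$. We show that all minimisers of $G_b$ converge to the smallest root of $T=\tau$, namely
\[
\beta_1(\tau)=\frac{1-\sqrt{1+\kappa-4\tau}}{1+b_\infty}.
\]
Fix $0<\beta_0<\beta_1(\tau)<\beta'<\beta''<1/(1+b_\infty)$. We have $-G_b=\xi Q_b(1-e^{-\nu Y_D})$. By \eqref{eq:Y}, for large $D$ this is negative on $[0,\beta_0]$, and there are constants $k_1,k_2>0$ such that
\[
-G_b(\beta')\ge k_1\xi(1-e^{-\nu})Q_b(\beta'),\qquad
\sup_{\beta\ge\beta''}\big(-G_b(\beta)\big)\le k_2\xi(1-e^{-\nu})Q_b(\beta'').
\]
By Lemma~\ref{lem:estimates}(b), $Q_b(\beta'')/Q_b(\beta')\to0$. So the minimisers eventually lie in $(\beta_0,\beta'')$.

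\emph{Step 3.} Let $\tau\ge\tau_c$, and suppose that minimisers $\beta_D$ converge along a subsequence to some $\beta\in[0,\infty]$ with $T(\beta)<\tau$. We show that $\beta=4\tau/\kappa$, read as $\infty$ if $\kappa=0$. Write
\[
\frac{G_b}{\eta(1-e^{-\nu})}=w_D\,\frac{P_b}\eta,\qquad w_D=\frac{1-e^{\nu Y_D}}{1-e^{-\nu}}.
\]
Along any sequence tending to a point where $T<\tau$, we have $\liminf w_D>0$. Along any sequence tending to a point of $(1,\infty]$, we have $w_D\to1$. Indeed, if $\kappa=0$ then $Y_D\to-1$, and if $\kappa>0$ then $\nu\to\infty$ and $Y_D$ has a negative limit.

Comparing $\beta_D$ with a fixed $\beta'\in(1,\infty)$ and using Lemma~\ref{lem:estimates}(c), we get $H_{b_\infty}(\beta)\le H_{b_\infty}(\beta')$. So $\beta$ minimises $H_{b_\infty}$. The function $x\mapsto\mathrm B(b_\infty+x,1-x)$ is strictly log-convex and symmetric about $(1-b_\infty)/2$. Hence $\beta=2/(1-b_\infty)=4\tau/\kappa$. In particular, for $\tau>\tau_c$ all minimisers converge to $4\tau/\kappa$.

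\emph{Step 4.} As $\tau\uparrow\tau_c$ we have $\beta_1(\tau)\to\beta_-:=(1+\kappa)/2$, and as $\tau\downarrow\tau_c$ we have $4\tau/\kappa\to\beta_+:=(1+\kappa)/\kappa$. Note that $\beta_-<2<\beta_+$. Steps 2 and 3 give $\liminf2c_-\ge\beta_-$ and $\limsup2c_+\le\beta_+$.

Conversely, suppose that for some $b_D\in[0,1)$ there are minimisers converging along a subsequence to $\beta\in(\beta_-,\beta_+)$. Put $\tau_D=\nu/((1-b_D)D)$. By Proposition~\ref{prop:monotone} and Steps 2 and 3, $\tau_D$ is eventually trapped in every neighbourhood of $\tau_c$. For $\tau=\tau_c$ we have $T<\tau$ except at $\beta_-$. Step 3 then gives $\beta=\beta_+$, a contradiction. This proves the limits of $c_\pm$.

Finally let $\kappa=0$. Then $\beta_1(\tau)\to0$ as $\tau\downarrow0$, so by Proposition~\ref{prop:monotone} the minimiser of $F_0$ tends to $0$. Hence $\mathcal E\to3/4$.
\end{proof}

Theorem~\ref{thm:gap} shows that the weights miss as soon as $q\ge\eps^\kappa$ for a fixed $\kappa<1$ and $D$ is large. We can now give the sharp form of the original theorem.

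\begin{theorem}\label{thm:threshold}
Let
\[
q_c(D)=\frac{8e^2}{\pi^3}\,\eps\,(\log D)^3.
\]
For every $\delta\in(0,1)$ there is a $D_0$ such that the following holds in the Gaussian setting, in any dimension, whenever $D\ge D_0$.
\begin{itemize}
\item[(i)] If $0<q\le(1-\delta)q_c(D)$, the weights are exact.
\item[(ii)] If $(1+\delta)q_c(D)\le q<1/2$, the weights miss.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:reduction} we may parametrise the noise level by $b=b^*\in(0,1)$. Then $G_b'(2)=0$, so $\xi=P_b'(2)/Q_b'(2)$, and we must decide whether $2$ minimises $G_b$. We drop the index $b$ from $P,Q,G$ and write $L=\log D$ and $\gamma=bD$.

\emph{Step 1: asymptotics.} The following estimates are uniform in $0<\gamma\le48L$ and $0\le\beta\le3$ as $D\to\infty$. Since $DI(b\beta)=\gamma\beta+o(1)$, Lemma~\ref{lem:estimates}(b) gives $Q(\beta)\sim e^{-\gamma\beta}$. Using $\sigma(-t)=e^{-t}\sigma(t)$ and \eqref{eq:tilt},
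\[
-Q'(2)=b\,\E\big[Ve^{-2bV}\sigma(2V)^{1+b}\big]\sim\gamma e^{-2\gamma}.
\]
The second derivative of $\sigma(-t)^b$ is at most $b^2e^{-bt}$, so
\begin{equation}\label{eq:Qsecond}
Q''(\beta)\le b^2\,\E[V^2e^{-b\beta V}]\sim\gamma^2Q(\beta).
\end{equation}
By dominated convergence,
\[
-P'(2)=2\eta J_b(b)\sim\eta b\int_0^\infty\frac{v^2}{\cosh v}\,dv=\frac{\pi^3}8\,\eta b.
\]
Therefore
\begin{equation}\label{eq:xiQ}
\frac{\xi Q(\beta)}\eta\sim\frac{\pi^3}{8D}\,e^{\gamma(2-\beta)},\qquad \frac qp=b\xi\sim\frac{\pi^3}8\,\frac{\eta\gamma e^{2\gamma}}{D^2}.
\end{equation}
Define $\gamma_c$ by $e^{\gamma_c}=8eDL/\pi^3$, so that $\gamma_c\sim L$. By \eqref{eq:xiQ}, the value $\gamma=\gamma_c\pm h$ corresponds to $q\sim e^{\pm2h}q_c(D)$. Since $q$ increases with $b$, it suffices to prove the following for each fixed $h>0$ and all large $D$: the point $2$ is the unique minimiser of $G$ if $\gamma\le\gamma_c-h$, and is not a minimiser if $\gamma\ge\gamma_c+h$.

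\emph{Step 2: below the threshold.} Let $\gamma\le\gamma_1:=\gamma_c-h$. Write $\beta=1+x$ and put $x_0=(1-e^{-h})/6$. By \eqref{eq:xiQ},
\begin{equation}\label{eq:noise}
\xi Q(1+x)/\eta\le(1+o(1))\,Le^{1-h-\gamma_1x}\qquad(-1\le x\le1).
\end{equation}
Since $Q$ decreases, $\xi Q/\eta=O(Le^{-\gamma_1x_0})=o(L^{-2})$ uniformly on $[1+x_0,\infty)$.

We have $|\ell_b''(t)|\le\sigma(-t)$. Dominated convergence therefore gives, uniformly on $[1+x_0,3]$,
\[
P''(\beta)/\eta\to\int_\RR v^2\sigma(\beta v)\sigma(-\beta v)e^v\,dv>0.
\]
Together with \eqref{eq:Qsecond}, this shows that $G$ is strictly convex on $[1+x_0,3]$ for large $D$. So $2$ is its unique minimiser there. As $G(2)\le\eta H_0(2)=\pi\eta$, it remains to show that $G/\eta>\pi$ in the three remaining ranges.

For $\beta\ge3$, Lemma~\ref{lem:estimates}(c) and compactness of $[3,\infty]$ give $\liminf\inf_{\beta\ge3}G(\beta)/\eta\ge H_0(3)>\pi$.

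For $D^{-1/4}\le x\le x_0$, use $\ell_b(t)\ge\sigma(-t)\ge e^{-t}-e^{-2t}$ and $e^{-v^2/2D}\ge1-v^2/2D$ to get
\[
\frac{P(1+x)}\eta\ge\int_0^\infty(e^{-xv}-e^{-v})e^{-v^2/2D}dv\ge\frac1x-\frac1{Dx^3}-1\ge\frac{1-D^{-1/2}-x_0}x.
\]
Since $ze^{1-z}\le1$ and $\gamma_1\sim L$, the right-hand side of \eqref{eq:noise} is at most $(1+o(1))e^{-h}/x$. Hence $G/\eta\ge(5x_0-o(1))/x\ge4$.

For $-1\le x\le D^{-1/4}$, restrict the integral for $P$ to $D^{1/4}\le v\le2D^{1/4}$. For large $D$ we have there $\ell_b(\beta v)\ge e^{-\beta v}/2$, $x(v-\gamma_1)\le2$ and $v^2/2D\le1$. With \eqref{eq:noise} this gives
\[
G(1+x)/\eta\ge e^{-\gamma_1x}\big(\tfrac12e^{-3}D^{1/4}-3L\big).
\]
This tends to infinity uniformly, because $\gamma_1x\le\gamma_1D^{-1/4}\to0$. Part (i) follows.

\emph{Step 3: above the threshold.} First let $\gamma_c+h\le\gamma\le48L$ and take $\beta=1+1/L$. Then $P(\beta)/\eta\le H_0(\beta)\sim L$. By \eqref{eq:xiQ}, $\xi Q(\beta)/\eta\ge(1+o(1))e^hL$ and $Q(2)=o(Q(\beta))$. Hence
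\[
G(\beta)-G(2)\le P(\beta)-\xi\big(Q(\beta)-Q(2)\big)\le\eta L\,(1-e^h+o(1))<0.
\]

Next let $48L/D\le b\le3/4$. Restricting the integral $J_b(b)$ to $[0,1]$ gives $-P'(2)\ge k\eta b$ for an absolute constant $k>0$. An increasing and a decreasing function of $V$ are negatively correlated, so
\[
-Q'(2)\le b\,\E[V_+\sigma(-2V)^b]\le b\,\E[V_+]\,Q(2)\le2bD\,Q(2).
\]
Thus $\xi Q(2)\ge k\eta/(2D)$. Also $I(2b)-I(b)\ge I(4b/3)-I(b)\ge b/24$, so Lemma~\ref{lem:estimates}(b) gives $Q(1)/Q(2)\ge e^{bD/24}/4\ge D^2/4$. Finally $P(1)\le e^{-D/2}=\eta\sqrt{2\pi D}$. For large $D$, therefore,
\[
G(1)-G(2)\le\eta\sqrt{2\pi D}-\frac{k\eta}{2D}\Big(\frac{D^2}4-1\Big)<0.
\]

Last, if $b\ge3/4$, then $q>1/6$ by Proposition~\ref{prop:counter}. Theorem~\ref{thm:gap} applies with $\kappa=0$ to every sequence of such $q$. So for large $D$ the weights miss for all of them.
\end{proof}

Since $\log D\sim\log\log(1/\eps)$, this is the threshold stated in the abstract. Up to constants, the same criterion is valid at every separation.

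\begin{corollary}\label{cor:all}
There are absolute constants $k_1,k_2>0$ such that, for all $D>0$ and $q\in(0,1/2)$, the weights are exact if $q\le k_1\eps\log^3(e+D)$ and miss if $q\ge k_2\eps\log^3(e+D)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:threshold} with $\delta=1/2$ covers $D\ge D_0$. For $D\le D_0$, a large $k_2$ makes the second condition void. By Proposition~\ref{prop:overlap}, it remains to show that the weights are eventually exact along any sequence with $q\to0$ and $D$ converging in $[4,D_0]$.

Along such a sequence $b^*\to0$, since $\Omega$ is jointly continuous in $(b,D)$ and positive for $b>0$. So $F_{b^*}''(\beta)$ converges locally uniformly to $\E[V^2\ell_0''(\beta V)]>0$. Choose $M>2$ such that $\E[\ell_0(MV);V<0]>\log2$ at the limiting value of $D$. Eventually $F_{b^*}$ is strictly convex on $[0,M]$, and for $\beta\ge M$,
\[
F_{b^*}(\beta)\ge p\,\E[\ell_{b^*}(MV);V<0]>\log2\ge F_{b^*}(0).
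\]
Hence the stationary point $2$ is the unique minimiser.
\end{proof}

\subsection*{Beyond Gaussian covariates}

Trivially $\mathcal E\le1$, and Theorem~\ref{thm:gap} shows that no bound below $3/4$ holds even for Gaussian classes. In general the trivial bound cannot be improved.

\begin{proposition}\label{prop:ratio}
For each $q\in(0,1/2)$, the supremum of $\mathcal E$ in the symmetric setting is $1$, already for $r=1$ and $X_1^*$ taking three values.
\end{proposition}

\begin{proof}
Let $V=X_1^*$ take the values $-1,1,M$ with probabilities $\delta,2\delta,1-3\delta$, and put $\beta=2s$. Then
\[
-F_b'(\beta)=\delta\big(2\psi_b(\beta)-\psi_b(-\beta)\big)+(1-3\delta)M\psi_b(M\beta).
\]
Setting $q=b=0$ shows that, for fixed $\delta$, the clean value $\beta^*$ tends to $\log2$ as $M\to\infty$.

Since $\psi_1$ is even and positive, we can fix $b_0\in(0,1)$ with $2\psi_{b_0}(\beta)>\psi_{b_0}(-\beta)$ on $[0,2]$. The function $\phi(t)=p\ell_{b_0}(t)+q\ell_{b_0}(-t)$ takes values in $[0,1/b_0]$ and is strictly increasing to the right of $t_0=\nu/(1-b_0)$. Fix $\delta>0$ so small that $(1-3\delta)(\phi(\infty)-\phi(t_0))>3\delta/b_0$.

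Let $0<h<1/2$. For large $M$ we then have $F_{b_0}'<0$ on $[h,2]$, and $F_{b_0}(\beta)>F_{b_0}(t_0/M)$ for all $\beta\ge h>t_0/M$. By Proposition~\ref{prop:monotone}, the first inequality persists for $b\ge b_0$ and the second for $b\le b_0$. So no $F_b$ has a minimiser in $[h,2]$. As $F_0$ is convex with $F_0'(0)<0$, its minimiser lies in $(0,h)$. For large $M$ we have $h<\beta^*<1$, and so $\mathcal E\ge(\beta^*-h)/\beta^*$. Since $h$ is arbitrary, the claim follows.
\end{proof}

In all these failures, one hyperparameter has to both suppress the flipped labels and set the length of the estimate. DRFit has a second penalty that can take over the latter task. We now leave the symmetric setting and return to the full objective \eqref{eq:drfit}, with an intercept, so that $\theta=(s_0,\bs)$.

Write $\zeta(\bx)=\Pro(y^*=1\mid\bX=\bx)$ and $q_k(\bx)=\Pro(y\ne k\mid y^*=k,\bX=\bx)$. By a \emph{mirror} we mean an affine involution of $\RR^r$ whose fixed points form a hyperplane. It need not be orthogonal. We assume the following.
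\begin{itemize}
\item[(M1)] $\bX$ has a finite non-singular covariance matrix, and $(\mathcal R\bX,1-y^*)=_d(\bX,y^*)$ for some mirror $\mathcal R$.
\item[(M2)] On one open side of the hyperplane, $\zeta(\bX)\ge1/2$ almost surely. On that side $\zeta(\bX)$ is neither almost surely $1/2$ nor almost surely $1$.
\item[(M3)] The functions $q_0,q_1$ are invariant under $\mathcal R$, their difference is constant, and $q_0+q_1<1$.
\end{itemize}
Conditions (M1) and (M2) hold in the Gaussian setting for every $\bmu$ and $\Sigma$, with $\mathcal R\bx=\bx-2D^{-1}(\bmu^T\Sigma^{-1}\bx)\bmu$. After centring, the same mirror works for any two equally likely, distinct translates of an elliptical density with a positive, strictly decreasing generator and finite variance. No ellipticity is needed, however, as the law of the coordinates along the hyperplane is unrestricted. Condition (M3) allows all constant class-dependent rates with $q_0+q_1<1$. It also allows noise that grows towards the decision boundary.

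We standardise $\bX$ to have mean zero and identity covariance. This uses neither the labels nor knowledge of $\mathcal R$. It preserves (M1)--(M3) and does not change the function fitted by ordinary logistic regression. Since $\mathcal R$ preserves the mean and the covariance, it becomes an orthogonal reflection $\bx\mapsto\bx-2(\bu^T\bx)\bu$. We let the unit vector $\bu$ point to the side named in (M2), and put
\[
U=\bu^T\bX,\qquad \Delta=\big(1-q_0(\bX)-q_1(\bX)\big)\big(\zeta(\bX)-\tfrac12\big).
\]

\begin{theorem}\label{thm:mirror}
Assume (M1)--(M3), let $\bX$ be standardised, and write $\theta_c=(0,c\bu)$.
\begin{itemize}
\item[(i)] The logistic risk for the true labels has a unique minimiser. It equals $\theta_{c^*}$ for some $c^*>0$.
\item[(ii)] For any $c>0$, take $\alpha=1$ and the positive hyperparameters
\[
\rho_k=\frac{p_k+\E[\Delta\tanh(cU)]}{2p_k^2},\qquad \lambda=\frac{\E[\Delta U/\cosh^2(cU)]}{2p_0p_1c}.
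\]
Then the DRFit objective \eqref{eq:drfit} for the corrupted labels satisfies
\[
\mathcal D(\theta)-\mathcal D(\theta_c)\ge\frac\lambda4\,\|\theta-\theta_c\|^2\qquad\text{for all }\theta\in\RR^{r+1}.
\]
\end{itemize}
In particular, the DRFit estimates fill the whole half-line $\{\theta_c:c>0\}$, and for $c=c^*$ the clean parameter is the unique global minimiser.
\end{theorem}

\begin{proof}
Write $\theta=(s_0,t\bu+\bw)$ with $\bw\perp\bu$. Then $f_\theta(\bX)=tU+W$, where $W=s_0+\bw^T\bX$. The mirror preserves the law of $\bX$ and leaves $W$ unchanged. It changes the sign of $U$ and, by (M1) and (M3), that of $\Delta$. By (M2) and (M3), $\Delta U\ge0$, with strict inequality on an event of positive probability. This shows that the hyperparameters in (ii) are positive, given that $p_0,p_1>0$, which we verify below.

(i) The clean risk is strictly convex because the covariance is non-singular. By (M1) it is unchanged when $(s_0,\bw)$ is replaced by $(-s_0,-\bw)$. So it suffices to minimise over $s_0=0$ and $\bw=0$. There the risk is $\E[\ell_0(2tZ)]$ with $Z=(2y^*-1)U$. By (M2), $\E[Z]>0$ and $\Pro(Z<0)>0$. Hence this function has negative derivative at $0$ and tends to infinity as $t\to\infty$. Its minimiser $c^*$ is therefore positive and finite.

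(ii) We have
\[
\Pro(y=1\mid\bX)=q_0(1-\zeta)+(1-q_1)\zeta=\tfrac12(1+q_0-q_1)+\Delta.
\]
The first term on the right is a constant in $(0,1)$ and $\E[\Delta]=0$. So the right-hand side is $p_1+\Delta$, and $p_0,p_1>0$. As $b=1$ and $\sigma(2z)=(1+\tanh z)/2$,
\[
A_1(\theta)=\frac12+\frac{\E[(p_1+\Delta)\tanh f_\theta]}{2p_1},\qquad
A_0(\theta)=\frac12-\frac{\E[(p_0-\Delta)\tanh f_\theta]}{2p_0}.
\]
It follows that $A_0+A_1=1+\E[\Delta\tanh f_\theta]/(2p_0p_1)$. Since $\E[\tanh(cU)]=0$, it also follows that $\rho_kp_k=A_k(\theta_c)$. The inequality $\log z\le z-1$ now gives
\begin{equation}\label{eq:linearised}
\mathcal D(\theta)-\mathcal D(\theta_c)\ge g(c)-\frac{\E[\Delta\tanh f_\theta]}{2p_0p_1}+\frac\lambda2\big(\|\theta\|^2-c^2\big),
\qquad g(z)=\frac{\E[\Delta\tanh(zU)]}{2p_0p_1}.
\end{equation}
Averaging over the mirror and using $\Delta U\ge0$,
\begin{align*}
\E[\Delta\tanh f_\theta]&=\tfrac12\,\E\big[\Delta\big(\tanh(tU+W)+\tanh(tU-W)\big)\big]\\
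&=\E\left[\frac{\Delta\sinh(2tU)}{\cosh(2tU)+\cosh(2W)}\right]\le\E[\Delta\tanh(t_+U)].
\end{align*}
Again because $\Delta U\ge0$, the function $g$ is concave on $[0,\infty)$. By the choice of $\lambda$ we have $g'(c)=\lambda c$, so $g(t_+)-g(c)\le\lambda c(t_+-c)$. Inserting this in \eqref{eq:linearised},
\[
\mathcal D(\theta)-\mathcal D(\theta_c)\ge\frac\lambda2\big(\|\theta\|^2-2ct_++c^2\big).
\]
For $t\ge0$ the bracket equals $\|\theta-\theta_c\|^2$. For $t<0$ it equals $\|\theta\|^2+\|\theta_c\|^2\ge\|\theta-\theta_c\|^2/2$.
\end{proof}

\noindent\textbf{Remark on the proof.} For constant noise rates, the fact that noise only rescales $A_0+A_1-1$ is the known robustness of the balanced risk under a symmetric loss \citep{menon,charoen}. The mirror and the ridge term are what turn this into global optimality of the clean logistic parameter.

\medskip

\noindent\textbf{Remark.} If $q_0=q_1$, then $\rho_0=\rho_1$, and after rescaling $\lambda$ one may take $\rho_0=\rho_1=1$. Since $\theta_c$ has zero intercept, the theorem also holds for the model without intercept. For that model neither the ridge term nor the standardisation can be dropped in general. The first is Proposition~\ref{prop:counter}. For the second, take symmetric Gaussian classes with uniform noise. Gaussian integration by parts shows that the gradient of the first term of \eqref{eq:drfit} at $\sstar$ is a multiple of $\bmu$. So $\sstar=\Sigma^{-1}\bmu$ cannot be stationary for any $\lambda>0$ unless $\bmu$ is an eigenvector of $\Sigma$.

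\section{Discussion}

We have shown that entropy-penalised observation weights, used alone, cancel label noise in separated Gaussian classes only up to the level $q_c\sim(8e^2/\pi^3)\,\eps\,(\log\log(1/\eps))^3$. The direction of the estimate, and hence the decision boundary, is right at every noise level. What is lost above the threshold is the length, and with it the class probabilities. Since $R_b$ is the generalised cross-entropy risk, the same conclusions apply to that loss and to the $\alpha$-loss.

It may seem surprising that the easy classification problems are the ones where recovery fails. At the clean parameter, nearly all flipped observations lie so far on the wrong side that their loss has saturated, and they hardly affect the gradient. A shorter parameter vector brings them back into play. When they are more numerous than the observations near the boundary, this lowers the objective.

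With both penalties the obstacle disappears, and exact recovery extends well beyond Gaussian classes and uniform noise. The second regulariser of DRFit is thus useful even when the model is not overparametrised. As in the original theorem, the right hyperparameters depend on the distribution and would in practice be chosen on validation data.

Some questions remain. For intermediate $D$ we have located the boundary of the exact region only up to constants, and the largest $D$ for which Proposition~\ref{prop:overlap} holds is only known to lie between $4$ and $36$. Theorem~\ref{thm:mirror} assumes two equally likely true classes. It would be interesting to know how much of it survives for unbalanced classes, or for more than two.

\begin{thebibliography}{99}

\bibitem[Charoenphakdee et~al.(2019)]{charoen}
N.~Charoenphakdee, J.~Lee and M.~Sugiyama. On symmetric losses for learning from corrupted labels. \emph{ICML}, 2019. arXiv:1901.09314.

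\bibitem[Ferrari and Yang(2010)]{ferrari}
D.~Ferrari and Y.~Yang. Maximum L$q$-likelihood estimation. \emph{Annals of Statistics}, 38:753--783, 2010.

\bibitem[Ghosh et~al.(2015)]{ghosh}
A.~Ghosh, N.~Manwani and P.~S. Sastry. Making risk minimization tolerant to label noise. \emph{Neurocomputing}, 160:93--107, 2015. arXiv:1403.3610.

\bibitem[Hung et~al.(2018)]{hung}
H.~Hung, Z.-Y. Jou and S.-Y. Huang. Robust mislabel logistic regression without modeling mislabel probabilities. \emph{Biometrics}, 74:145--154, 2018. arXiv:1608.04503.

\bibitem[Li et~al.(2021)]{li}
T.~Li, A.~Beirami, M.~Sanjabi and V.~Smith. Tilted empirical risk minimization. \emph{ICLR}, 2021.

\bibitem[Menon et~al.(2015)]{menon}
A.~K. Menon, B.~van Rooyen, C.~S. Ong and R.~C. Williamson. Learning from corrupted binary labels via class-probability estimation. \emph{ICML}, 2015.

\bibitem[Natarajan et~al.(2013)]{natarajan}
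N.~Natarajan, I.~S. Dhillon, P.~Ravikumar and A.~Tewari. Learning with noisy labels. \emph{NIPS}, 2013.

\bibitem[Olmin and Lindsten(2022)]{olmin}
A.~Olmin and F.~Lindsten. Robustness and reliability when training with noisy labels. \emph{AISTATS}, 2022. arXiv:2110.03321.

\bibitem[Rockafellar(1970)]{rockafellar}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Sypherd et~al.(2022)]{sypherd}
T.~Sypherd, M.~Diaz, J.~K. Cava, G.~Dasarathy, P.~Kairouz and L.~Sankar. A tunable loss function for robust classification: calibration, landscape, and generalization. \emph{IEEE Transactions on Information Theory}, 68:6021--6051, 2022. arXiv:1906.02314.

\bibitem[Topkis(1978)]{topkis}
D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26:305--321, 1978.

\bibitem[Zetterqvist et~al.(2021)]{zjj}
O.~Zetterqvist, R.~J\"ornsten and J.~Jonasson. Robust neural network classification via double regularisation. arXiv:2112.08102, 2021.

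\bibitem[Zhang and Sabuncu(2018)]{zhang}
Z.~Zhang and M.~R. Sabuncu. Generalized cross entropy loss for training deep neural networks with noisy labels. \emph{NeurIPS}, 2018. arXiv:1805.07836.

\end{thebibliography}

\end{document}
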